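\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Selection Guarantee\\ for Random Intersection Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Intersection Chains search for interactions of categorical features by intersecting randomly drawn observations.
The main theorem of Lin and Gao says that, for a suitable number and length of chains, frequent patterns are retained and infrequent ones are discarded, with any prescribed error probabilities.
We prove it in a few lines, without calculus, logarithms or exponential estimates.
We take the fewest chains that retain a pattern of threshold frequency.
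The bound for infrequent patterns then follows because the probability of exactly one head in a sequence of coin tosses is at most one.
The theorem is a statement about patterns before they are filtered by confidence, and we also prove the version that holds after filtering.
The estimate needed for that version gives short proofs of the two central limit theorems for the method.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A class label often depends on a combination of feature values, and there are usually far too many combinations to examine one by one.
Random intersection offers a way around this difficulty.
A combination that is common in a class has a fair chance of being shared by several observations drawn from that class, while a rare one does not.

Several methods are built on this idea.
\citet{shah14} propose \textit{Random Intersection Trees} and bound the cost of recovering a given interaction.
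\citet{lin21} propose \textit{Random Intersection Chains}, which use $M$ independent intersections of $D$ observations each.
Their Theorem~1 states that $M$ and $D$ can be chosen to separate frequent from infrequent patterns at any threshold $\theta$, with error probabilities $\eta_1$ and $\eta_2$.
Its proof studies a ratio of logarithms through a succession of auxiliary functions and their derivatives, and ends with l'H\^opital's rule.
\citet{lin21online} state an online version and describe the analysis as analogous.

The underlying mechanism is older.
A pattern of frequency $p$ is retained with probability $1-(1-p^D)^M$, the success probability of an OR of ANDs.
Amplification by such series-parallel constructions goes back to \citet{moore56}, and is used by \citet{valiant84}.
The same expression governs locality-sensitive hashing \citep{indyk98}; see also \citet[Lemma~4.6.6]{prezza23}.
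The standard hashing calculation adapts to chains, and it is the simplest earlier argument we know.
One sets $M=\lceil\theta^{-D}\log(1/\eta_1)\rceil$, controls one error by $1-x\le e^{-x}$, and controls the other by a union bound after allowing for the rounding.

We keep the union bound and dispense with the logarithm, the exponential inequality and the rounding.
Our argument has three steps.
\begin{enumerate}
\item Take the least $M$ that retains a pattern of frequency $\theta$ with probability at least $1-\eta_1$, so that half of the theorem holds by definition.
\item Deduce $M\theta^D\le 1/\eta_1$ from the minimality of $M$.
\item Apply the union bound to an infrequent pattern.
\end{enumerate}
The retention formula, the use of a gap below $\theta$, and this value of $M$ (written as a rounded ratio of logarithms) all appear in \citet{lin21}.
Our change is the second step, which replaces all of their analysis.
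The saving over the hashing calculation is smaller, since that calculation is already short.
We have not seen the step used for this purpose, although it is elementary enough to be folklore.

This paper contributes:
(1) a short proof of the selection theorem, with explicit parameters that serve all patterns and all classes;
(2) a guarantee for the output of the confidence filter, which the original proof does not treat;
(3) short proofs of the asymptotic normality of the estimated frequency and confidence.

Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:algorithm} recalls the algorithm and states the main theorem.
Section~\ref{sec:convergence} deals with the estimators and the filter, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in Appendix~A, where the proof of the main theorem comes first and depends on none of the others.

\section{Preliminaries}
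\label{sec:preliminaries}

The data consist of $N$ observations $X_1,\dots,X_N$ with labels in a finite set $C$.
Each observation is a finite set of \emph{items}, an item being a statement that some feature takes some value.
A \emph{pattern} is a set of items.
Let $I^{(c)}\neq\emptyset$ index the observations with label $c$, and put $w_c=|I^{(c)}|/N$.
The \emph{frequency} and the \emph{confidence} of a pattern $s$ for class $c$ are
\[
p_s^{(c)}=\frac{|\{i\in I^{(c)}:s\subseteq X_i\}|}{|I^{(c)}|},
\qquad
q_s^{(c)}=\frac{w_c\,p_s^{(c)}}{p_s},
\qquad\text{where } p_s=\sum_{c'\in C}w_{c'}\,p_s^{(c')}.
\]
The confidence is defined when $p_s>0$, that is, when $s$ occurs in the data.
Only finitely many patterns do so, and hence the frequencies take finitely many values.
The data are fixed, and $\Prob$ refers to the random draws made by the algorithm.
We use the convention $0^0=1$.

\section{Random Intersection Chains}
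\label{sec:algorithm}

We first recall Algorithms~1--4 of \citet{lin21}, and then turn to the choice of parameters.

\subsection{The Basic Algorithm}

A \emph{chain} of length $D$ for class $c$ is formed from $D$ observations drawn uniformly, with replacement, from that class.
Its $d$-th node is the intersection of the first $d$ draws, and its last node is the \emph{tail}.
The algorithm forms $M$ chains for each class, all draws being independent.
The patterns it retains as frequent are
\[
S^{(c)}=\{s:\ s\text{ is contained in the tail of some chain for class }c\}.
\]

Let $k_m$ be the number of nodes containing $s$ in the $m$-th chain for class $c$, and let $\chi_m=\ind\{k_m<D\}$.
Frequency and confidence are estimated by
\[
\hat p_s^{(c)}=\frac{\sum_{m=1}^M k_m}{\sum_{m=1}^M(k_m+\chi_m)},
\qquad
\hat q_s^{(c)}=\frac{w_c\,\hat p_s^{(c)}}{\sum_{c'\in C}w_{c'}\,\hat p_s^{(c')}},
\]
with $\hat q_s^{(c)}=0$ if its denominator vanishes.
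Given a confidence threshold $\xi\in[0,1]$, the output is
\[
L^{(c)}=\{s\in S^{(c)}:\hat q_s^{(c)}\ge\xi\}.
\]
Thus $L^{(c)}\subseteq S^{(c)}$, with equality when $\xi=0$.

\subsection{Choice of the Number and Length of Chains}

The following is Theorem~1 of \citet{lin21}, together with an explicit choice of parameters.

\begin{theorem}
\label{thm:main}
Let $\eta_1,\eta_2,\theta\in(0,1]$.
There are positive integers $M$ and $D$ such that, for every class $c$ and every pattern $s$,
\[
\Prob(s\in S^{(c)})\ge 1-\eta_1\ \text{ if } p_s^{(c)}\ge\theta,
\qquad
\Prob(s\in S^{(c)})\le \eta_2\ \text{ if } p_s^{(c)}<\theta.
\]
Specifically, let $r$ be the largest frequency below $\theta$, or $0$ if there is none.
One may take any $D\ge1$ with $(r/\theta)^D\le\eta_1\eta_2$, and the least $M\ge1$ with $(1-\theta^D)^M\le\eta_1$.
\end{theorem}

Lin and Gao print the conclusion for $L^{(c)}$, but their proof concerns only the tails and never involves $\xi$.
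Theorem~\ref{thm:main} is the statement their proof addresses, and it is the printed statement with $\xi=0$.
The printed statement fails for every $\xi>0$.
To see this, take $N>1/\xi$ identical observations, exactly one of which has label $c$, and let $s$ be their common item set.
Then $p_s^{(c)}=1$, but $\hat q_s^{(c)}=1/N<\xi$ for all $M$ and $D$, so $s$ is never returned.
Theorem~\ref{thm:filter} below gives the guarantee that holds for general $\xi$.

Since one pair $(M,D)$ serves all patterns, the frequent ones can be recovered exactly.

\begin{corollary}
\label{crl:exact}
For any $\eta,\theta\in(0,1]$ there are $M$ and $D$ such that, with probability at least $1-\eta$, we have $S^{(c)}=\{s:p_s^{(c)}\ge\theta\}$ for all $c\in C$.
\end{corollary}

The short proof does not waste chains at a given length.
We may raise $\theta$ to the smallest frequency that is at least $\theta$ without changing which patterns are frequent, and then no smaller $M$ satisfies the first inequality of Theorem~\ref{thm:main}.
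The length we require is not the best possible.
If shorter chains are wanted, the exponential inequality of the hashing argument can be put back: minimality gives $\eta_1\le(1-\theta^D)^{M-1}\le e^{-(M-1)\theta^D}$, so $M\theta^D\le1+\log(1/\eta_1)$.
The same proof then needs only $(r/\theta)^D\le\eta_2/(1+\log(1/\eta_1))$.
In either form $M$ must be tied to $D$.
If $D$ is fixed and $M\to\infty$, every pattern of positive frequency is retained with probability tending to one.

\section{Convergence Analysis}
\label{sec:convergence}

To handle the confidence filter we need an error bound for the estimators that is uniform in $D$.
The count $k_m$ is a censored geometric variable, a model whose likelihood theory is studied by \citet{gan98}.
We view $\hat p_s^{(c)}$ as the proportion of successes in a collection of stopped Bernoulli trials, and use the calculation behind the identities of \citet{wald47}.
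This also yields Theorems~7 and~8 of \citet{lin21}, without their three moment lemmas or the multivariate delta method.

\begin{theorem}
\label{thm:freq}
Fix $s$ and $c$, and write $p=p_s^{(c)}$.
For all $M$ and $D$ we have $\E(\hat p_s^{(c)}-p)^2\le 1/M$.
For fixed $D$, as $M\to\infty$,
\[
\sqrt M\,(\hat p_s^{(c)}-p)\xrightarrow{d}\mathcal N(0,\sigma_c^2),
\qquad
\sigma_c^2=\frac{p(1-p)}{1+p+\dots+p^{D-1}}.
\]
\end{theorem}

For $p<1$ this variance equals $p(1-p)^2/(1-p^D)$, the form given by Lin and Gao.

\begin{theorem}
\label{thm:conf}
Fix $s$ with $p_s>0$, a class $c$ and a length $D$.
As $M\to\infty$,
\[
\sqrt M\,(\hat q_s^{(c)}-q_s^{(c)})\xrightarrow{d}\mathcal N(0,\tau^2),
\qquad
\tau^2=\frac1{p_s^2}\sum_{c'\in C}\bigl(\ind\{c'=c\}-q_s^{(c)}\bigr)^2w_{c'}^2\,\sigma_{c'}^2 .
\]
\end{theorem}

Expanding the square gives their expression for $\tau^2$.
Finally, Theorem~\ref{thm:main} and the first assertion of Theorem~\ref{thm:freq} combine into a guarantee for the filtered output.

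\begin{theorem}
\label{thm:filter}
Let $\eta_1,\eta_2,\theta\in(0,1]$ and $\xi\in[0,1]$.
There are $M$ and $D$ such that, for every class $c$ and every pattern $s$,
\begin{align*}
\Prob(s\in L^{(c)})&\ge1-\eta_1 &&\text{if } p_s^{(c)}\ge\theta \text{ and } q_s^{(c)}>\xi,\\
\Prob(s\in L^{(c)})&\le\eta_2 &&\text{if } p_s^{(c)}<\theta \text{ or } q_s^{(c)}<\xi.
\end{align*}
\end{theorem}

We make no claim about frequent patterns whose confidence is exactly $\xi$.
There are no such patterns when $\xi=0$.

\section{Conclusion}
\label{sec:conclusion}

The selection guarantee for \textit{Random Intersection Chains} follows from a minimal choice of $M$, a union bound, and the fact that a binomial probability is at most one.
A variance calculation extends it to the confidence filter and gives the limit laws of both estimators.

Our results concern the basic algorithm with chains of fixed length, and do not cover the variants with priority queues or early stopping.
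As in the original theorem, the parameters depend on the gap between $r$ and $\theta$, and the number of chains can be very large when that gap is small.

\appendix
\section*{Appendix A.}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
There are finitely many frequencies, so $r<\theta$ and the stated $D$ exists.
Put $x=\theta^D>0$, and let $M\ge1$ be least with $(1-x)^M\le\eta_1$.
Then $\eta_1\le(1-x)^{M-1}$, by minimality if $M>1$ and trivially if $M=1$.

A tail contains a pattern of frequency $p$ exactly when all $D$ draws do.
This has probability $p^D$, independently for the $M$ chains.
If $p\ge\theta$, the pattern is therefore missed with probability $(1-p^D)^M\le(1-x)^M\le\eta_1$.
If $p<\theta$, then by the union bound it is retained with probability at most
\[
Mr^D\;\le\;Mx\,\eta_1\eta_2\;\le\;Mx(1-x)^{M-1}\,\eta_2\;\le\;\eta_2 .
\]
The last step holds because $Mx(1-x)^{M-1}$ is the probability of exactly one head in $M$ tosses of a coin with bias $x$.
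\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{crl:exact}]
A pattern with $p_s^{(c)}=0$ never belongs to $S^{(c)}$.
Let $R$ be the number of remaining pairs $(s,c)$, which is finite.
Apply Theorem~\ref{thm:main} with $\eta_1=\eta_2=\eta/R$, and add the $R$ error probabilities.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:freq}]
Consider one chain, and drop the index $m$.
Let $B_d$ be the indicator that the $d$-th draw contains $s$, and put $A_d=B_1\cdots B_{d-1}$, with $A_1=1$.
Then $k=\sum_{d=1}^DA_dB_d$ and $T:=k+\chi=\sum_{d=1}^DA_d$.
In particular $T\ge1$, and $t:=\E T=1+p+\dots+p^{D-1}$.
Define
\[
Z=k-pT=\sum_{d=1}^DA_d(B_d-p).
\]
Each $B_d-p$ has mean zero and is independent of $B_1,\dots,B_{d-1}$, so the summands have mean zero and are uncorrelated.
Hence $\E Z=0$ and $\E Z^2=p(1-p)t=p(1-p^D)\le1$.

Writing bars for averages over the $M$ independent chains, we have $\hat p_s^{(c)}-p=\bar Z/\bar T$.
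Since $\bar T\ge1$, the mean squared error is at most $\E\bar Z^2\le1/M$.
For fixed $D$, the central limit theorem gives $\sqrt M\,\bar Z\xrightarrow{d}\mathcal N(0,p(1-p)t)$, and the law of large numbers gives $\bar T\to t$ in probability.
By Slutsky's theorem, $\sqrt M\,\bar Z/\bar T$ has a centered normal limit with variance $p(1-p)/t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:conf}]
Put $a_{c'}=(\ind\{c'=c\}-q_s^{(c)})\,w_{c'}$.
The definition of $q_s^{(c)}$ says that $\sum_{c'}a_{c'}p_s^{(c')}=0$.
So, whenever the denominator below is positive,
\[
\sqrt M\,(\hat q_s^{(c)}-q_s^{(c)})
=\frac{\sum_{c'}a_{c'}\sqrt M\,(\hat p_s^{(c')}-p_s^{(c')})}{\sum_{c'}w_{c'}\,\hat p_s^{(c')}}.
\]
By Theorem~\ref{thm:freq}, the denominator tends in probability to $p_s>0$.
By the same theorem and the independence of the classes, the numerator tends in distribution to $\mathcal N(0,\sum_{c'}a_{c'}^2\sigma_{c'}^2)$.
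Slutsky's theorem finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:filter}]
Replacing $\theta$ by a number in $(r,\theta)$ does not change which patterns are frequent, so we may assume $\theta<1$.
For each sufficiently large $D$, take the $M$ given by Theorem~\ref{thm:main} for the error probabilities $\eta_1/2$ and $\eta_2$.
Since $1-M\theta^D\le(1-\theta^D)^M\le1/2$, we have $M\to\infty$ as $D\to\infty$.

The bound $1/M$ in Theorem~\ref{thm:freq} holds for every $D$.
Along this sequence, therefore, $\hat p_s^{(c)}\to p_s^{(c)}$ in probability, and so $\hat q_s^{(c)}\to q_s^{(c)}$ in probability whenever $p_s>0$.
Only finitely many pairs $(s,c)$ have $p_s^{(c)}\ge\theta$ and $q_s^{(c)}\ne\xi$.
Fix $D$ so large that all of them satisfy
\[
\Prob\bigl(|\hat q_s^{(c)}-q_s^{(c)}|\ge|q_s^{(c)}-\xi|\bigr)\le\min\{\eta_1/2,\eta_2\}.
\]
A frequent pattern with $q_s^{(c)}>\xi$ is then absent from $S^{(c)}$ with probability at most $\eta_1/2$, and fails the filter with probability at most $\eta_1/2$.
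A frequent pattern with $q_s^{(c)}<\xi$ passes the filter with probability at most $\eta_2$.
An infrequent pattern lies in $S^{(c)}\supseteq L^{(c)}$ with probability at most $\eta_2$.
\end{proof}

\end{document}
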